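# Ancestral Moving Average Representations for Solutions of Stochastic Difference Equations: A Graphical Criterion and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite acyclic structural causal model, each variable is a function of independent noise variables attached to its ancestors. For stable vector autoregressive processes, the moving average representation gives the same conclusion. We ask whether it holds for the stationary, mixing solutions of stochastic difference equations that are known to be globally Markov. Only the distribution and the full time graph are kept fixed, so noise and mechanisms may be chosen anew. The answer is negative, and we characterize the graphs on which it is positive for all discrete solutions. We then give six binary equations whose solution has such a representation if and only if the entropies of two noise variables add up to more than one bit. For equal noise levels, the threshold is about 11%. Representability is therefore not determined by the graph and the supports of the mechanisms, nor by finitely many polynomial inequalities.

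## 1 INTRODUCTION

An acyclic Structural Causal Model (SCM) with finitely many variables can be solved by substitution. Each variable then becomes a function of the exogenous noise of its ancestors. This fact underlies both the causal Markov property and the definition of counterfactuals.

For time series indexed by $\mathbb Z$, the substitution need not terminate. For stable vector autoregressive processes it converges to the moving average (MA) representation, which Thams et al. [2022] use to prove a global Markov property. Hochsprung, Runge and Gerhardus [2024] extend this property to nonlinear stochastic difference equations. They observe in their Remark 6 that an MA representation is usually unavailable there, and they assume mixing instead.

A mixing solution indeed need not be a function of its *own* noise [Tsirelson, 1975, Yor, 1992]. However, the noise is unobserved, and one is free to replace it. Wiener [1958] raised the question of which processes are one-sided functions of *some* i.i.d. sequence. Rosenblatt [1959, 1960] showed that all mixing Markov chains on countable spaces are, and Hanson [1963] treated more general spaces. One might thus expect every discrete mixing solution to become an ordinary SCM after a change of noise. But Rosenblatt's theorem feeds the same noise to all variables, whereas an SCM lets a variable use only the noise of its ancestors.

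In this paper, we study Wiener's question under this graphical constraint. To our knowledge, it has not been posed before. We prove two main results.

- **Theorem 1** characterizes the full time graphs on which all discrete mixing solutions have a representation. On every other graph, some finite-valued solution has none, even with time-varying functions.
- **Theorem 2** shows that representability of an individual solution can undergo a phase transition, and it locates the transition exactly.

The choice of representation also matters for the dependence measures of Wu [2005]; see Doukhan and Truquet [2026]. Representations by independent sources have been studied for finite networks [Fritz, 2012, Rosset et al., 2018]. Our obstruction is different, since in our basic examples every finite time window is representable.

**Section 2** contains the setup and both theorems, which we prove in **Section 3** and **Section 4**. **Section 5** treats mechanisms with positive densities, and **Section 6** concludes. Two proofs are deferred to the **Supplementary Material (SM)**.

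## 2 SETUP

We fix notation in **Section 2.1**, state the results in **Section 2.2** and discuss them in **Section 2.3**.

### 2.1 NOTATION

Vertices are pairs $v=(i,t)$ of a component $i\in\{1,\dots,d\}$ and a time $t\in\mathbb Z$, and $v+k:=(i,t+k)$. We write $\mathrm{pa}(v)$ and $\mathrm{an}(v)$ for parents and ancestors, with $v\in\mathrm{an}(v)$. A vertex set is *ancestral* if it contains the parents of its elements. For a vertex set $S$, put $X_S:=(X_v)_{v\in S}$. The subscripts $\le t$ and $>t$ select vertices by time.

Bits are added and multiplied in $\mathbb F_2$. For $x,y\in\mathbb F_2^n$, put $\langle x,y\rangle:=\sum_i x_iy_i\in\mathbb F_2$, and let $|x|$ be the number of ones in $x$. The binary entropy is $h(p):=-p\log_2p-(1-p)\log_2(1-p)$.

### 2.2 STOCHASTIC DIFFERENCE EQUATIONS AND ANCESTRAL REPRESENTATIONS

We work in the setting of Hochsprung et al. [2024]. The processes $X$ and $\epsilon$ almost surely satisfy
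$$X_v=f_i\big(X_{\mathrm{pa}(v)},\epsilon_v\big)\qquad\text{for all }v=(i,t).\tag{1}$$
The parent sets are shift-invariant, have lags in $\{0,\dots,q\}$ for some $q\ge1$, and contain no superfluous arguments of $f_i$. They define the *full time graph*. The assumptions are as follows.

- **(A0):** The $\epsilon_v$ are mutually independent, and their laws do not depend on time.
- **(A1):** The full time graph is acyclic.
- **(A2):** $X$ is strictly stationary.
- **(A3):** $X_{\le t}$ is independent of $\epsilon_{>t}$ for all $t$.
- **(A4):** $X$ is $\alpha$-strongly mixing.

A solution is *discrete* if each $X_v$ takes at most countably many values.

**Definition 1** (Ancestral representation). Attach to the vertices independent variables $\eta_v$ that are uniform on $[0,1]$. An *ancestral representation* of $X$ is a family of Borel functions $F_v$ such that the process
$$\big(F_v(\eta_{\mathrm{an}(v)})\big)_v$$
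has the law of $X$. It is an *ancestral MA representation* if $F_{v+1}$ is the time shift of $F_v$ for every $v$.

**Example 1.** With fair noise bits, consider
$$U_t=U_{t-1}+\epsilon^U_t,\qquad V_t=V_{t-1}+\epsilon^V_t,\qquad Y_t=Y_{t-1}+U_t+V_t .$$
In the solution satisfying (A0)–(A4), $Y_0$ is independent of all noise variables. Nevertheless, new fair bits $\xi_t,\xi_t'$ give the ancestral MA representation
$$U_t=\xi_t+\xi_{t-1},\qquad V_t=\xi_t'+\xi_{t-1}',\qquad Y_t=\xi_t+\xi'_t .$$
If the last equation is replaced by $Y_t=Y_{t-1}+U_tV_t$, then no ancestral representation exists (Lemma 2).

Call a vertex $v$ *recurrent* if $v-\ell\in\mathrm{an}(v)$ for some $\ell\ge1$.

**Theorem 1** (Graphical criterion). *For an acyclic full time graph $\mathcal G$, the following are equivalent.*

1. *For every recurrent vertex $v$, any two ancestors of $v$ have a common ancestor.*
2. *Every discrete solution that satisfies (A0)–(A4) and has full time graph $\mathcal G$ has an ancestral MA representation.*
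3. *Every finite-valued solution that satisfies (A0)–(A4) and has full time graph $\mathcal G$ has an ancestral representation.*

When the criterion fails, representability depends on the solution. Consider the binary system
$$\begin{aligned}
U_t&=U_{t-1}+\epsilon^U_t, & V_t&=V_{t-1}+\epsilon^V_t, & W_t&=W_{t-1}+\epsilon^W_t,\\
A_t&=U_t+W_t+N_t,\quad & B_t&=V_t+W_t+M_t,\quad & Y_t&=Y_{t-1}+A_tB_t .
\end{aligned}\tag{2}$$
The noise bits in the first row are fair. The noise bits $N_t$ and $M_t$ equal one with probabilities $p,p'\in(0,1/2)$.

These equations define a Markov chain on $\{0,1\}^6$ whose two-step transition probabilities are all positive. Hence a solution satisfying (A0)–(A4) exists, and its law is unique. In this solution, $Z_t:=(U_t,V_t,W_t,A_t,B_t)$ is an i.i.d. sequence.

**Theorem 2** (Noise threshold). *This solution of (2) has an ancestral MA representation if and only if*
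$$h(p)+h(p')>1 .$$
*For $p=p'$, the condition is $p>p^*$, where $p^*\approx0.110$ solves $h(p^*)=1/2$.*

### 2.3 DISCUSSION AND TOOLS

**Reading the criterion:** The *summary graph* has an edge $j\to i$ whenever some $(j,s)$ is a parent of some $(i,t)$. A *source* is a strongly connected component of the summary graph that no edge enters. If every series has a lag-one edge to itself, then the criterion says that each connected component of the summary graph has exactly one source.

**Finite windows:** For all $p,p'$ and $t_0$, the solution of (2) restricted to $t\ge t_0$ has an ancestral representation. One generates the i.i.d. sequence $Z$ directly and draws $Y_{t_0}$ from the noise at its own vertex.

**No algebraic criterion:** For finite networks with finite outcome sets, the representable laws form a semialgebraic set [Rosset et al., 2018]. Theorem 2 shows that this fails for time series. The transition matrix of (2) is polynomial in $(p,p')$. On the threshold, however, $1/2-p'\sim\sqrt{p\ln(1/p)/2}$ as $p\to0$, whereas a positive semialgebraic function is asymptotic to a constant times a power of $p$.

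**Tools:** We use the following two published results.

**Fact 1** [Hochsprung et al., 2024, Lemma 1]. Under (A0)–(A4), if two finite vertex sets $S,S'$ have no common ancestor, then $X_S$ and $X_{S'}$ are independent.

**Fact 2** [Rosenblatt, 1959, 1960]. A stationary, irreducible and aperiodic Markov chain on a countable space has the law of $(F(\zeta_t,\zeta_{t-1},\dots))_{t\in\mathbb Z}$ for some Borel function $F$ and i.i.d. uniform $\zeta_t$.

We also need an elementary consequence of (A3).

**Lemma 1.** *Assume (A0), (A1) and (A3). If $S$ is ancestral, then $(X_S,\epsilon_S)$ is independent of $\epsilon_{S^c}$.*

*Proof.* Take finitely many variables from each side and a time $s$ before all of them. By substitution, those on the first side are functions of $X_{\le s}$ and of the $\epsilon_w$ with $w\in S$ later than $s$. By (A0) and (A3), these arguments are jointly independent of the variables on the second side. □

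## 3 PROVING THE GRAPHICAL CRITERION

The implication (2) ⇒ (3) of Theorem 1 is trivial. **Section 3.1** isolates an obstruction, and **Section 3.2** embeds it into every graph that violates the criterion, which gives (3) ⇒ (1). **Section 3.3** proves (1) ⇒ (2).

Call $c$ a *source vertex* if its component lies in a source. Walks in the summary graph lift to the full time graph, which has three consequences:

- Every vertex has an ancestor that is a source vertex.
- Every ancestor of a source vertex $c$ has an ancestor of the form $c-\ell$ with $\ell\ge0$.
- A source either consists of one series without parents, or all of its vertices are recurrent.

### 3.1 AN INNER PRODUCT OBSTRUCTION

The following proof turns a representation into a measurable Vitali set. All random elements take values in standard Borel spaces, and all functions are Borel.

**Lemma 2.** *Let $\beta$ and $\alpha_k$, $k\le0$, be mutually independent. Let $(U_k)_{k\le0}$ and $(V_k)_{k\le0}$ be sequences of independent fair bits that are functions of $\alpha$ and of $\beta$, respectively. Then there are no bits $Y_k=Y_k(\alpha_{\le k},\beta)$ such that $Y_k=Y_{k-1}+U_kV_k$ almost surely for all $k\le0$.*

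*Proof.* Suppose that such bits exist. By Fubini's theorem, there is a Borel set $\Omega_0$ of values of $\beta$, of full measure, for which all recursions hold for almost every $\alpha$.

Let $b,b'\in\Omega_0$ be such that $V(b)$ and $V(b')$ differ exactly on a finite nonempty set $J$. Put $\Delta_k:=Y_k(\cdot,b)+Y_k(\cdot,b')$. All $\Delta_k$ with $k<\min J$ coincide almost surely, and $\Delta_k$ is a function of $\alpha_{\le k}$. By Kolmogorov's zero-one law, their common value is constant. Thus $\Delta_0$ equals a constant plus $\sum_{k\in J}U_k$, and
$$\|Y_0(\cdot,b)-Y_0(\cdot,b')\|_{L^1(\alpha)}=1/2.\tag{3}$$

Since $L^1(\alpha)$ is separable, it contains a $\phi$ for which the Borel set
$$\{b\in\Omega_0:\|Y_0(\cdot,b)-\phi\|_{L^1(\alpha)}<1/4\}$$
has positive probability. Its image $\Gamma$ under $V$ is analytic, hence measurable, and has positive coin-tossing measure. By (3), no two distinct elements of $\Gamma$ differ in only finitely many places. The translates of $\Gamma$ by finitely supported sequences are therefore infinitely many disjoint sets of equal positive measure, a contradiction. □

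### 3.2 THE CRITERION IS NECESSARY

Let $v$ be recurrent, say at time $0$, and let $a,b\in\mathrm{an}(v)$ have no common ancestor. Passing to ancestors, we may assume that $a$ and $b$ are source vertices.

**Separating the noise:** Choose $\ell\ge1$ larger than the time distance between $a$ and $b$, such that $c-\ell\in\mathrm{an}(c)$ for every recurrent $c\in\{a,b,v\}$. We claim that
$$\mathcal A:=\bigcup_{k\in\mathbb Z}\mathrm{an}(a+k\ell)\qquad\text{and}\qquad\mathcal B:=\bigcup_{k\in\mathbb Z}\mathrm{an}(b+k\ell)$$
are disjoint.

This is clear if $a$ and $b$ belong to different sources. If they belong to the same series without parents, it follows from the size of $\ell$. Otherwise, both are recurrent. A common ancestor of $a+k\ell$ and $b+k'\ell$ is then also one of $a+k''\ell$ and $b+k''\ell$, where $k''=\max(k,k')$. Shifting back gives a common ancestor of $a$ and $b$, which is excluded.

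**The solution:** Let $U_t,V_t$, $t\in\mathbb Z$, and $Y_1,\dots,Y_\ell$ be independent fair bits. Define the remaining $Y_t$, in both time directions, by
$$Y_t=Y_{t-\ell}+U_tV_t .$$
Fix directed paths to $v$ from $a$, from $b$ and from $v-\ell$. Each variable will be a finite vector of bits, with a separate coordinate for each position that its component occupies on these paths.

The vertex $a+t$ reads $U_t$ from its noise, and $b+t$ reads $V_t$ from its noise. The bits $U_t$, $V_t$ and $Y_{t-\ell}$ are copied along the three paths shifted by $t$. The vertex $v+t$ then computes $Y_t$.

To make the graph exactly $\mathcal G$, give each vertex $w$ one more independent fair bit $Q_w$, with equation
$$Q_w=\epsilon'_w+\sum_{u\in\mathrm{pa}(w)}Q_u .$$
In a topological order that respects time, each $\epsilon_w'$ so defined is fair given all earlier $Q_u$. These extra coordinates therefore satisfy (A0) and (A3).

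For every $t$, the vector $(Y_{t-\ell+1},\dots,Y_t)$ is uniform and independent of all noise and all $Q_w$. Together with $Q_{\le t}$ and the noise up to time $t$, it determines $X_{\le t}$. Hence (A3) holds.

Moreover, $(U,V,Y)$ interleaves $\ell$ independent copies of a stationary, irreducible and aperiodic finite chain. Apart from $Q$, each time slice of $X$ is a fixed function of a bounded window of this process. Hence (A2) and (A4) hold.

**No representation:** Suppose that $X$ has an ancestral representation. Let $\alpha_k$ collect the $\eta_w$ with $w\in\mathcal A$ and time in $((k-1)\ell,k\ell]$, and let $\beta:=\eta_{\mathcal A^c}$. For $k\le0$, the bit $U_{k\ell}$ is a function of $\alpha$, the bit $V_{k\ell}$ is a function of $\beta$, and $Y_{k\ell}$ is a function of $(\alpha_{\le k},\beta)$. This contradicts Lemma 2. □

### 3.3 THE CRITERION IS SUFFICIENT

Assume the criterion, and let $\mathcal R$ be the set of all ancestors of recurrent vertices. This set is ancestral and shift-invariant.

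**Classes:** For $u,w\in\mathcal R$, write $u\sim w$ if they have a common ancestor. Any two ancestors of a vertex in $\mathcal R$ have a common ancestor, so $\sim$ is transitive. Its classes are ancestral and are permuted by the shift. By Fact 1, the families $X_K$ belonging to the different classes $K$ are mutually independent.

Fix a class $K$. It contains a recurrent vertex, so $\{k:K+k=K\}=m\mathbb Z$ for some $m\ge1$. Let $K_j$ be the part of $K$ with times in $[jm,(j+1)m)$. By induction, all vertices of the finite set $K_0$ have one common ancestor $c$, which we take to be a source vertex.

The set $\Sigma:=\{k\ge0:c-k\in\mathrm{an}(c)\}$ is closed under addition and contained in $m\mathbb Z$. Since $c\sim c-m$, these two vertices have a common ancestor of the form $c-\ell$. Thus $\ell$ and $\ell-m$ both lie in $\Sigma$. It follows that $jm\in\Sigma$ for all $j\ge j_0$, for some $j_0\ge0$. Consequently,
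$$c+(j'-j_0)m\ \text{ is an ancestor of every vertex of }K_j\text{ whenever }j'\le j.\tag{4}$$

**Representing $X_{\mathcal R}$:** By (1) and Lemma 1, $\Xi_j:=(X_{K_{j-q+1}},\dots,X_{K_j})$ is a stationary Markov chain. By (A4), it is irreducible and aperiodic on its support. Apply Fact 2 with $\zeta_j:=\eta_{c+(j-j_0)m}$. By (4), this gives an ancestral representation of $X_K$ that commutes with the shift by $m$.

Use the shifted functions on $K+1,\dots,K+m-1$, and repeat for each orbit of classes. Different classes use disjoint noise, so the joint law is that of $X_{\mathcal R}$.

**The remaining vertices:** A directed path outside $\mathcal R$ visits each component at most once. Thus finitely many substitutions express $X_w$, $w\notin\mathcal R$, through $X_{\mathcal R\cap\mathrm{an}(w)}$ and $\epsilon_{\mathrm{an}(w)\setminus\mathcal R}$. Generate each $\epsilon_u$, $u\notin\mathcal R$, from $\eta_u$ by a time-invariant rule. By Lemma 1, the resulting process has the law of $X$. □

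## 4 PROVING THE NOISE THRESHOLD

In a representation of (2), the series $A$ and $B$ share the noise of $W$ but cannot communicate. In **Section 4.1**, we show that at low noise levels they cannot control $\sum_t A_tB_t$. Above the threshold, they can confine themselves to cosets of orthogonal linear codes (**Section 4.2**). In **Section 4.3**, we turn these codes into an exact representation.

### 4.1 NO REPRESENTATION AT OR BELOW THE THRESHOLD

The argument builds on the spectral bound for the inner product in communication complexity [Chor and Goldreich, 1988].

Suppose that $h(p)+h(p')\le1$ and that an ancestral MA representation exists. Let $\alpha$ collect the noise at the vertices of $U$ and $A$, let $\beta$ collect that of $V$ and $B$, and let $\lambda$ collect the rest. Then $U$ is a function of $\alpha$, $W$ is a function of $\lambda$, and both $A$ and $N=A+U+W$ are functions of $(\alpha,\lambda)$. The symmetric statements hold for $V$, $B$ and $M$. In this subsection, these letters denote the vectors at times $1,\dots,n$.

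Fix $\varepsilon>0$. There is an $m$ such that $Y_0$ agrees, with probability at least $1-\varepsilon$, with a function of $\lambda$ and of $m$ binary digits of each of $\alpha$ and $\beta$. By time invariance, the same $m$ works for $Y_n$. Now $Y_0+Y_n=\langle A,B\rangle$. Hence
$$P\Big((-1)^{\langle A,B\rangle}=\phi(\sigma,\sigma',\lambda)\Big)\ge1-2\varepsilon\tag{5}$$
for some $\pm1$-valued $\phi$, where $\sigma=\sigma(\alpha)$ and $\sigma'=\sigma'(\beta)$ each take at most $4^m$ values.

Let $H:=\{x\in\mathbb F_2^n:|x|\le pn-\sqrt n\}$, define $H'$ likewise with $p'$, and put $E:=\{N\in H,\ M\in H'\}$. By the central limit theorem, $P(E)\to\gamma>0$, where $\gamma$ depends only on $p,p'$. Every $x\in H$ satisfies
$$P(N=x)\ge2^{-nh(p)}\Big(\frac{1-p}{p}\Big)^{\sqrt n}.$$
Thus $|H|=o(2^{nh(p)})$, and similarly $|H'|=o(2^{nh(p')})$. Therefore $2^{-n}|H||H'|\to0$.

Fix $\lambda$ and values $i,j$ of $\sigma,\sigma'$. Put
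$$g(x):=P(A=x,\ N\in H,\ \sigma=i\mid\lambda),\qquad g'(y):=P(B=y,\ M\in H',\ \sigma'=j\mid\lambda).$$
Given $\lambda$, the vector $U$ is uniform and $W$ is fixed. So $g(x)\le P(U\in x+W+H\mid\lambda)=2^{-n}|H|$. Since $\sum_xg(x)\le1$, we get $\|g\|_2^2\le2^{-n}|H|$, and likewise $\|g'\|_2^2\le2^{-n}|H'|$.

The matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has operator norm $2^{n/2}$, so
$$\Big|\sum_{x,y}(-1)^{\langle x,y\rangle}g(x)g'(y)\Big|\le\big(2^{-n}|H||H'|\big)^{1/2}.$$
Given $\lambda$, the variables $\alpha$ and $\beta$ are independent. Summing over $i,j$, integrating over $\lambda$ and using (5) yields
$$P(E)-4\varepsilon\ \le\ \mathbb E\Big[(-1)^{\langle A,B\rangle}\phi\,1_E\Big]\ \le\ 16^m\big(2^{-n}|H||H'|\big)^{1/2}.\tag{6}$$
For $\varepsilon<\gamma/4$, this fails as $n\to\infty$. □

**Remark 1.** *The proof does not use that the noise lies in the past. It also excludes time-invariant representations in which each series may use the entire past and future noise of its ancestors in the summary graph.*

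### 4.2 ORTHOGONAL BALANCED CODES

For a length $L$, let $\mu$ and $\mu'$ be the laws on $\mathbb F_2^L$ of i.i.d. bits with parameters $p$ and $p'$. Call a subspace $C$ *balanced for $\mu$* if
$$\mu(x+C)\ge(1-L^{-2})\,|C|\,2^{-L}\qquad\text{for every }x\in\mathbb F_2^L .$$
We need this bound for every coset, because the representation has to reproduce the law exactly.

**Lemma 3.** *Let $1-h(p)<r<1$. A uniformly random subspace of dimension $\lfloor rL\rfloor$ is balanced for $\mu$ with probability tending to one as $L\to\infty$.*

The proof is in Section A of the SM. A second moment bound handles almost all cosets, and further random generators average out the exceptions. Stronger, two-sided bounds for linear hashing are due to Dhar and Dvir [2022].

From now on, assume $h(p)+h(p')>1$. Choose $r>1-h(p)$ and $r'>1-h(p')$ with $r+r'<1$. Put $k:=\lfloor rL\rfloor$ and $k':=\lfloor r'L\rfloor$. For large $L$ and a basis $e_1,\dots,e_L$ with dual basis $e_1^*,\dots,e_L^*$, let
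$$C:=\operatorname{span}(e_4,\dots,e_{k+3}),\qquad C':=\operatorname{span}(e^*_{k+4},\dots,e^*_{k+k'+3}).$$
If the basis is uniformly random, then each of $C,C'$ is a uniformly random subspace. By Lemma 3, for all large $L$ we can fix a basis for which $C$ is balanced for $\mu$ and $C'$ is balanced for $\mu'$.

Pairs of orthogonal codes are the idea behind the quantum codes of Calderbank and Shor [1996]. They produce the same constant of 11% in Shor and Preskill [2000].

Fix $n\ge4$ so large that such bases exist for $L=n$ and $L=n+1$. Let $\mu_C$ be the law obtained by choosing a uniform coset $D$ of $C$ and then sampling from $\mu(\cdot\mid D)$. Define $\mu'_{C'}$ likewise. Balance gives $(1-n^{-2})\mu_C\le\mu$ and $(1-n^{-2})\mu'_{C'}\le\mu'$. With $\kappa:=(1-n^{-2})^2$, there is thus, for each of the two lengths, a probability measure $\rho$ such that
$$\mu\otimes\mu'=\kappa\,\mu_C\otimes\mu'_{C'}+(1-\kappa)\rho.\tag{7}$$

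### 4.3 CONSTRUCTING THE REPRESENTATION

We first show that the law of $Y$ takes care of itself.

**Lemma 4.** *Let $(Z,Y)$ be stationary, let $Z$ have the same law as in the solution of (2), and let $Y_t=Y_{t-1}+A_tB_t$. Then $(Z,Y)$ has the law of that solution.*

*Proof.* Put $g_t:=\mathbb E[(-1)^{Y_t}\mid Z]$ and $\chi_t:=\prod_{s=1}^t(-1)^{A_sB_s}$. Then $g_t=g_0\chi_t$, so $\mathbb E g_0^2=\mathbb E[g_0g_t\chi_t]$.

Let $\tilde g_0:=\mathbb E[g_0\mid Z_{-j},\dots,Z_j]$, and let $\tilde g_t$ be its shift. The factors of $\chi_t$ with $j<s<t-j$ have mean $1/2$ and are independent of each other and of the rest of $\tilde g_0\tilde g_t\chi_t$. Hence $\mathbb E[\tilde g_0\tilde g_t\chi_t]\to0$ as $t\to\infty$, and $\mathbb Eg_0^2\le2\|g_0-\tilde g_0\|_1$.

Letting $j\to\infty$ gives $g_0=0$. So $Y_0$ is a fair bit independent of $Z$, and the recursion determines the joint law. □

**The sources:** Let $U_t$, $V_t$ and $W_t$ be the first binary digits of the noise attached to the respective series at time $t-n$. Thus each of these series is available to its descendants $n$ steps in advance. The remaining digits of the noise of $W$ form an i.i.d. uniform sequence $\zeta$ that is independent of $(U,V,W)$.

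**The schedule:** We partition $\mathbb Z$ into consecutive blocks, each carrying a *mark*. A mark is drawn as follows.

- Choose a length $L$ uniformly from $\{n,n+1\}$.
- With probability $1-\kappa$, the block is *plain*. Draw a pair $(N,M)$ from $\rho$.
- With probability $\kappa$, the block is *coded*. Draw $s,s'$ uniformly from $\mathbb F_2^L$. For each coset $D$ of $C$, draw $T(D)$ from $\mu(\cdot\mid D)$. For each coset $D'$ of $C'$, draw $T'(D')$ from $\mu'(\cdot\mid D')$. All these draws are independent.

The current mark and the position within its block form a finite Markov chain, in which a fresh mark is drawn whenever a block ends. This chain is irreducible, and it is aperiodic because $n$ and $n+1$ are coprime. By Fact 2, we can realize its stationary version as a one-sided function of $\zeta$. Given the block boundaries, the marks are independent and have the above law conditioned on their lengths.

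**The list:** Between blocks we keep a finite list of pairs of bits $(a_i,b_i)$. The $a_i$ will be computable from the noise of $U$ and $W$, and the $b_i$ from the noise of $V$ and $W$. The *value* of the list is $\sum_ia_ib_i$, and it will serve as $Y$.

In the following two rules, capital letters denote vectors on the current block. Each rule specifies $(N,M)$, and we always put $A:=U+W+N$ and $B:=V+W+M$.

*Plain block.* Take $(N,M)$ from the mark. Append the $L$ pairs $(A_t,B_t)$ to the list.

*Coded block.* Remove the first three pairs from the list, padding with zero pairs if there are fewer. From them form
$$\hat a:=\sum_{i\le3}a_ie_i,\qquad \hat b:=\sum_{i\le3}b_ie_i^*,$$
and set
$$N:=T(U+W+s+\hat a+C),\qquad M:=T'(V+W+s'+\hat b+C').\tag{8}$$
Unless $s=s'=0$, append the two pairs $(\langle A+s,s'\rangle,1)$ and $(1,\langle s,B\rangle)$.

In both cases, the value of the list increases by $\langle A,B\rangle$. This is clear for plain blocks. In a coded block, (8) gives $A+s\in\hat a+C$ and $B+s'\in\hat b+C'$. By duality of the bases, $\langle A+s,B+s'\rangle=\sum_{i\le3}a_ib_i$. Hence
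$$\langle A,B\rangle=\sum_{i\le3}a_ib_i+\langle A+s,s'\rangle+\langle s,B\rangle,$$
which is the change in value. The last two terms vanish if $s=s'=0$.

**Starting at minus infinity:** The length of the list evolves according to the marks alone. We construct it as in Loynes [1962]. Number the blocks by $j\in\mathbb Z$, with block $0$ containing time $0$. Only this block is length-biased, so we may treat the marks as i.i.d. when proving almost sure statements.

Each block acts on the length $\Lambda$ by a nondecreasing map that is bounded by $\max(\Lambda+\xi_j,2)$. Here $\xi_j=L$ for a plain block and $\xi_j=-1$ for a coded block. Since $1-\kappa\le2n^{-2}$,
$$\mathbb E\xi_j\le-\kappa+(1-\kappa)(n+1)<0.$$
Start with an empty list after block $i$, and let $i\to-\infty$. The length after block $j$ increases to a limit
$$\Lambda_j\le2+\sup_{i\le j}\,(\xi_{i+1}+\dots+\xi_j)<\infty .$$
This limit obeys the length recursion and is a shift-equivariant function of the marks up to block $j$.

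A sufficiently long run of coded blocks with $s=s'=0$ empties any given list. So $P(\Lambda_j=0)>0$, and by ergodicity $\Lambda_j=0$ for arbitrarily negative $j$. Run the rules from an empty list after any such block. These runs agree where they overlap, because the list is empty whenever $\Lambda_j=0$. They thus define $A$, $B$ and the lists at all times.

Let $Y_t$ be the value of the list before the block containing $t$, plus the sum of $A_uB_u$ over the times $u\le t$ of that block. Then $Y_t=Y_{t-1}+A_tB_t$ for all $t$.

**The construction is ancestral:** The block containing $t$ ends by time $t+n$. So the noise of $U$ and $W$ up to time $t$ determines $U+W$ and the marks up to the end of that block. These data determine the last time at which the list was empty. By induction over the subsequent blocks, they also determine all entries $a_i$ and the value $A_t$.

The same holds for $B_t$ with $V$ in place of $U$. Finally, all noise used for $Y_t$ is attached to ancestors of $Y_t$. Every step commutes with the time shift.

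**The construction has the right law:** Condition on $(U,V,W)$, on all block boundaries, and on the marks before a given block. This fixes the list before that block and all earlier values of $(N,M)$.

If the block is coded, then $s$ and $s'$ make the two cosets in (8) uniform, independent of each other and independent of $T,T'$. Thus $(N,M)$ has law $\mu_C\otimes\mu'_{C'}$. If the block is plain, it has law $\rho$. By (7), the conditional law of $(N,M)$ on the block is exactly $\mu\otimes\mu'$.

Consequently, all $N_t$ and $M_t$ are independent bits with parameters $p$ and $p'$, and they are independent of $(U,V,W)$. So $Z$ has the right law, and Lemma 4 completes the proof of Theorem 2. □

## 5 APPLICATION TO MECHANISMS WITH POSITIVE DENSITIES

Our counterexamples contain transitions of probability zero. The next result shows that some such degeneracy is needed. It covers, for example, additive noise models with everywhere positive noise densities.

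**Proposition 1.** *Assume (A0)–(A3). Suppose that for each $i$ there is a probability measure $\nu_i$ with respect to which $f_i(x,\epsilon_{(i,0)})$ has a jointly measurable, strictly positive density $k_i(\cdot\mid x)$ for all $x$. Then $X$ has an ancestral MA representation.*

The proof is in Section B of the SM. Although positivity restores existence, the obstruction persists quantitatively.

**Corollary 1.** *Let $h(p)+h(p')<1$, and add a noise bit with parameter $\delta\in(0,1/2]$ to the equation for $Y$ in (2). The solution then has an ancestral MA representation, and it mixes at a geometric rate that is uniform in $\delta$. However, there are $\varepsilon,c>0$ such that for all small $\delta$, in every ancestral MA representation, any fixed set of noise digits that predicts $Y_0$ with error probability at most $\varepsilon$ has at least $c/\delta$ elements.*

*Proof.* Existence follows from Proposition 1. The two-step transition probabilities are bounded below uniformly in $\delta$, which gives the mixing claim.

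Suppose that $m$ digits suffice. The identity $Y_0+Y_n=\langle A,B\rangle$ now fails with probability at most $n\delta$. So (6) becomes
$$P(E)-4\varepsilon-2n\delta\le16^m\,2^{-n(1-h(p)-h(p'))/2}.$$
Take $\varepsilon=\gamma/16$ and $n=\lfloor\gamma/(8\delta)\rfloor$. For small $\delta$, the left side is at least $\gamma/4$, which forces $m\ge c/\delta$. □

## 6 CONCLUSION AND OUTLOOK

For finite acyclic graphs, a distribution is Markov exactly when structural equations generate it from independent noise. We showed that this equivalence breaks down for full time graphs, even for binary, geometrically mixing solutions and an arbitrary change of noise. In particular, the Markov property of Hochsprung et al. [2024] covers processes that no argument based on an ancestral representation can reach. We determined the graphs on which this happens and found an exact entropy threshold in a six-variable system.

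We have not characterized representability for all individual solutions. By Theorem 2, such a characterization cannot be semialgebraic, and it would be interesting to know whether the problem is decidable for rational transition probabilities. Extending Theorem 1 beyond discrete solutions is another natural step. Its proof uses discreteness only through Fact 2.

# Supplementary Material

## A PROOF OF LEMMA 3

Put $k:=\lfloor rL\rfloor$, and choose $\delta>0$ with $1-h(p)+5\delta<r$. Let $x_1,\dots,x_k$ be independent uniform vectors in $\mathbb F_2^L$. With probability at least $1-2^{k-L}$ they are linearly independent, and conditionally on this their span $C$ is a uniform subspace.

Let $\mu_0$ be the restriction of $\mu$ to $\{x:\mu(x)\le2^{-(h(p)-\delta)L}\}$. By Hoeffding's inequality, its mass $\theta$ is exponentially close to one. The function $f:=2^L\mu_0$ has mean $\theta$ and is bounded by $2^{(1-h(p)+\delta)L}$. For $j\le k$, define
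$$f_j(y):=2^{-j}\sum_{c\in\mathbb F_2^j}f\Big(y+\sum_{i\le j}c_ix_i\Big).$$
When the $x_i$ are linearly independent, $f_k(y)\le2^{L-k}\mu(y+C)$. It therefore suffices to show that $\min_yf_k(y)\ge1-L^{-2}$ with probability tending to one.

**Almost all points:** Put $j:=\lceil(1-h(p)+4\delta)L\rceil$ and $l:=\lfloor\delta L\rfloor$, so that $j+l\le k$ for large $L$. For a uniform $y$ independent of the $x_i$, the $2^j$ arguments in $f_j(y)$ are uniform and pairwise independent. Hence
$$\mathbb E\,(f_j(y)-\theta)^2\le2^{-j}\max f\le2^{-3\delta L}.$$
By Chebyshev's inequality, the set $D:=\{y:f_j(y)<\theta-L^{-3}\}$ has expected density at most $L^62^{-3\delta L}$. With probability tending to one, its density is thus at most $2^{-2\delta L}$. Fix $x_1,\dots,x_j$ for which this holds.

**All points:** Fix an integer $b>1/\delta$. For $c\in\mathbb F_2^l$, write $y_c:=y+\sum_{i\le l}c_ix_{j+i}$. For fixed $y$ and $b$ linearly independent vectors $c$, the points $y_c$ are independent and uniform. The probability that they all lie in $D$ for some $y$ and some such choice is at most
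$$2^L\,2^{lb}\,2^{-2\delta Lb}\le2^{(1-\delta b)L}\to0 .$$
Outside this event, for every $y$ the set $\{c:y_c\in D\}$ spans a space of dimension less than $b$, so it has fewer than $2^b$ elements. For large $L$, we then have
$$f_{j+l}(y)=2^{-l}\sum_cf_j(y_c)\ge(1-2^{b-l})(\theta-L^{-3})\ge1-L^{-2}.$$
Since $f_k$ is an average of translates of $f_{j+l}$, it obeys the same bound. □

## B PROOF OF PROPOSITION 1

We change the mechanisms by rejection sampling and then use the argument of Yamada and Watanabe [1971].

**New mechanisms:** From $\eta_v$, $v=(i,t)$, generate a proposal $\xi$ with law $\nu_i$ and two uniform variables $u,u'$, all independent. Given parent values $x$, output $\xi$ if $u\le k_i(\xi\mid x)$. Otherwise, use $u'$ to sample from the density proportional to $(k_i(\cdot\mid x)-1)^+$. If this function has integral zero, rejection has probability zero.

The output has density $k_i(\cdot\mid x)$. For any two parent values $x,x'$, the outputs coincide with probability at least
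$$\int\min\{1,k_i(\xi\mid x),k_i(\xi\mid x')\}\,\nu_i(d\xi)>0.\tag{9}$$

The new equations have the same transition kernel as (1). Starting them at any time from the stationary law of $q$ consecutive slices of $X$ gives consistent laws. By Kolmogorov's extension theorem, they thus have a jointly stationary solution $(\tilde X,\eta)$ in which $\tilde X$ has the law of $X$ and $(\tilde X_{\le t},\eta_{\le t})$ is independent of $\eta_{>t}$.

**The new solution is a function of its noise:** Let $X'$ be a conditionally independent copy of $\tilde X$ given $\eta$. The triple $(\tilde X,X',\eta)$ is stationary. The conditional law of $\tilde X_{\le t}$ given $\eta$ depends only on $\eta_{\le t}$. Hence $(\tilde X_{\le t},X'_{\le t})$ is independent of $\eta_{>t}$.

Let $D_t$ be the event that the two copies agree at times $t-q+1,\dots,t$. Since they use the same noise, $D_t\subseteq D_{t+q}$ up to null sets. By stationarity, $P(D_{t+q}\setminus D_t)=0$. On the other hand, applying (9) to the next $qd$ vertices in topological order gives
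$$P(D_{t+q}\mid\tilde X_{\le t},X'_{\le t})>0\quad\text{almost surely}.$$
Therefore $P(D_t)=1$. So $\tilde X=X'$, which means that $\tilde X$ is a function of $\eta$.

By Lemma 1, $(\tilde X_v,\eta_{\mathrm{an}(v)})$ is independent of the remaining noise. Thus $\tilde X_v$ is a function of $\eta_{\mathrm{an}(v)}$ alone. By joint stationarity, these functions can be chosen to commute with the shift. □
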